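# Exact Convergence Rates for Power Series Kernels on Grids

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the rate at which interpolation with analytic kernels converges when the data lie on a refined lattice in a convex domain of any dimension. For power series kernels with a bounded convex domain of analyticity, and for inverse multiquadrics, the exact geometric rate is the level at which the sublevel sets of a plurisubharmonic extremal function first wind around a complex torus. For the Gaussian and other entire kernels we find the exact leading exponents of the error and of the smallest eigenvalue of the kernel matrix. On a polytope the error exponent is the Seshadri constant of a toric variety. On a ball we compute the rates in closed form for every lattice. It follows that the best grid for a ball is the dual of the densest lattice sphere packing.

**Keywords:** power series kernels, Gaussian kernel, convergence orders, condition numbers, pluripotential theory, Seshadri constants, sphere packings

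**Classification:** 41A05, 41A25, 41A63, 32U35, 14M25, 52C17

## 1 Introduction

Interpolation with an analytic positive definite kernel converges exponentially fast for functions from its native space. Madych and Nelson [1] proved this for Gaussians and multiquadrics, and Zwicknagl [2] for the power series kernels

$$K(x,y)=\sum_{\alpha\in\mathbb N_0^d}w_\alpha\frac{x^\alpha y^\alpha}{\alpha!^2},\qquad w_\alpha>0. \tag{1}$$

In terms of the fill distance $h$, the bounds have the form $e^{-A/h}$ or $e^{A\log(Bh)/h}$, see also [3,4]. Their constants come from local polynomial reproduction. The true rate is left in [2] as an open problem, even for the Gaussian.

In one variable, precise results follow from nodal polynomials and potential theory [5,6,7]. For prescribed nodes in several variables we have found no exact rate in the literature, apart from tensor product cases that reduce to one variable. The lack of lower bounds is noted in [7], and the mismatch between the known error and stability estimates in [8].

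We solve the problem for gridded data. Let $\Omega\subset\mathbb R^d$ be a convex body and $\Lambda$ a lattice, and let $P_n$ be the worst-case uniform error of interpolation on $\Omega\cap n^{-1}\Lambda$. Section 3 treats kernels with finite singularities. It proves

$$P_n=e^{-(\sigma+o(1))n}$$

and gives a formula for $\sigma$. Section 4 treats the unit ball by a sharp Schwarz lemma for lattices. There the rate depends on $\Lambda$ and $d$ only through the length $\ell$ of a shortest nonzero vector of the dual lattice. For the Gaussian $e^{-c|x-y|^2}$ we obtain

$$P_n=\left(\frac{4c+o(1)}{e\,\ell n}\right)^{\ell n}.$$

Section 5 treats entire kernels on general convex bodies. For the Gaussian, the error and the smallest eigenvalue of the kernel matrix satisfy

$$P_n=n^{-(\varepsilon/2+o(1))n},\qquad \lambda_{\min}=n^{-(\mu+o(1))n}.$$

Here $\varepsilon n$ and $\mu n$ are asymptotically the order of polynomial reproduction and the degree of the interpolant of de Boor and Ron [9] on the same nodes.

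Section 6 constructs polynomial interpolants of nearly minimal degree that converge at the optimal rate. It also identifies $\varepsilon$ as a Seshadri constant and compares it with the lattice width $W$ of $\Omega$. We prove $\varepsilon=W$ for ellipsoids and $\varepsilon\ge W/(C\log d)$ for centrally symmetric bodies, where the general bound of Ambro and Ito [10] is $W/d$. Section 7 determines the best grids for a ball.

## 2 Kernels and Grids

Throughout, $\Omega$ is compact and convex with $0$ in its interior. The lattice $\Lambda$ has full rank and its dual is $\Lambda^*=\{\nu:\nu\cdot k\in\mathbb Z\text{ for all }k\in\Lambda\}$. The nodes are

$$X_n=\Omega\cap n^{-1}\Lambda,$$

where the real parameter $n$ tends to infinity. We write $|\cdot|$ for the Euclidean norm, $z\cdot t=\sum z_jt_j$ also for complex vectors, and $\Pi_m$ for the polynomials of total degree at most $m$. Constants $C$ may change from line to line and do not depend on $n$.

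Let $\mathcal N_K$ be the native space of $K$, with complex scalars. For the kernel (1) put $\kappa_\alpha=w_\alpha/\alpha!^2$, so that $\|\sum f_\alpha x^\alpha\|_{\mathcal N_K}^2=\sum|f_\alpha|^2/\kappa_\alpha$ [2]. The interpolant $s_{f,X}$ is an orthogonal projection of $f$. Hence

$$P_n:=\sup_{\|f\|_{\mathcal N_K}\le1}\|f-s_{f,X_n}\|_{L_\infty(\Omega)}=\sup\{\|f\|_{L_\infty(\Omega)}:\|f\|_{\mathcal N_K}\le1,\ f|_{X_n}=0\}.$$

The second expression shows that no method using the same data has a smaller worst-case error.

The Gaussian equals $e^{-c|x|^2}e^{2c\,x\cdot y}e^{-c|y|^2}$. The outer factors change $P_n$ and $\lambda_{\min}$ by bounded factors only, so we identify it with the power series kernel $e^{2c\,x\cdot y}$.

**Definition 1** *Let $D\subset\mathbb C^d$ be bounded, open and convex, with $\Omega\subset D$. The kernel $K$ has* domain $D$ *if for every $0<\theta<1$ there are continuous embeddings*

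$$H^\infty(\theta^{-1}D)\subset\mathcal N_K\subset H^\infty(\theta D).$$

Suppose $a_j>0$ and $a_j^{1/j}\to\rho^{-2}$. By Cauchy's estimates and the Cauchy–Schwarz inequality, the dot product kernel $\sum a_j(x\cdot y)^j$ has the complex ball of radius $\rho$ as its domain. The factorizable kernel $\prod_i\sum_ja_j(x_iy_i)^j$ has the polydisc of radius $\rho$. These are the two main families of [2].

## 3 Exact Rates for Kernels with Finite Singularities

For $t\in\mathbb C^d$ put

$$H_D(t)=\sup_{z\in D}\operatorname{Re}(z\cdot t),\qquad H_\Omega(t)=\max_{x\in\Omega}x\cdot\operatorname{Re}t.$$

We call the elements of $2\pi i\Lambda^*$ *periods*. Let $\mathcal P(D)$ be the set of periodic plurisubharmonic functions $\varphi$ on $\mathbb C^d$ such that $\varphi\le H_D$ and $\varphi-H_\Omega$ is bounded above. Let $\Phi=\Phi_D$ be their pointwise supremum. We define

$$\sigma(D)=\inf_{x\in\Omega}\ \inf_{\Gamma}\ \max_{t\in\Gamma}\big(\Phi(t)-x\cdot\operatorname{Re}t\big), \tag{2}$$

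where $\Gamma$ runs over all paths from $0$ to a nonzero period. These are the non-contractible loops through the origin of the torus $\mathbb C^d/2\pi i\Lambda^*\cong(\mathbb C\setminus\{0\})^d$.

Extremal functions of this kind go back to Siciak's Bernstein–Walsh theorem [11], and to [12] for growth prescribed by a convex body. We use them in the frequency variable.

**Lemma 1** *The function $\Phi$ is Lipschitz, belongs to $\mathcal P(D)$, and satisfies $\Phi\ge H_\Omega$ and $\Phi(0)=0$. The number $\sigma(D)$ is nondecreasing in $D$, and $\sigma(\theta D)\to\sigma(D)$ as $\theta\to1$.*

**Proof:** We have $H_\Omega\in\mathcal P(D)$, so $H_\Omega\le\Phi\le H_D$. By periodicity, all $\varphi\in\mathcal P(D)$ have a common upper bound $C$ on $i\mathbb R^d$. For real $\xi,y$, the function $\varphi(iy+\zeta\xi)-H_\Omega(\xi)\operatorname{Re}\zeta$ is subharmonic and bounded above on $\operatorname{Re}\zeta\ge0$. Hence $\varphi\le H_\Omega+C$.

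If $L$ is a Lipschitz constant of $H_D$, then $\varphi(\cdot+a)-L|a|\in\mathcal P(D)$ for every $a\in\mathbb C^d$. Thus $\Phi$ is Lipschitz, and therefore plurisubharmonic.

Monotonicity of $\sigma$ is clear. Given $0<\delta<1$, we have $(1-\delta)\theta^{-1}D+\delta\Omega\subset\theta D$ for $\theta<1$ close to $1$. Then $(1-\delta)\Phi_{\theta^{-1}D}+\delta H_\Omega\in\mathcal P(\theta D)$, which gives $\sigma(\theta D)\ge(1-\delta)\sigma(\theta^{-1}D)$. □

We need two classical tools.

*Hörmander's estimate* [13]. Let $\varphi$ be plurisubharmonic on the torus, and let $\psi$ be smooth with complex Hessian at least $b(t)I$, where $b>0$. For a $\bar\partial$-closed $(0,1)$-form $\omega$ there is a solution of $\bar\partial v_0=\omega$ with

$$\int|v_0|^2e^{-\varphi-\psi}\le C\int b^{-1}|\omega|^2e^{-\varphi-\psi},$$

whenever the right side is finite.

*The Ehrenpreis–Martineau theorem* [14, Theorem 4.5.3]. Let $\theta<1$ and let $L$ be a linear combination of point evaluations in $\Omega$. If $|L(e^{\zeta\cdot z})|\le e^{\theta H_D(\zeta)}$ for all $\zeta\in\mathbb C^d$, then $L$ has norm at most $C(D,\theta)$ on $H^\infty(D)$. The cited theorem gives this for entire test functions, with a uniform constant by the closed graph theorem. Polynomial approximation on convex sets extends it to $H^\infty(D)$.

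**Theorem 1** *Let $D\supset\Omega$ be bounded, open and convex, and put*

$$E_n(D)=\sup\{\|f\|_{L_\infty(\Omega)}:\|f\|_{H^\infty(D)}\le1,\ f|_{X_n}=0\}.$$

*Then $n^{-1}\log E_n(D)\to-\sigma(D)$. If $K$ has domain $D$, then also*

$$\lim_{n\to\infty}\frac1n\log P_n=-\sigma(D).$$

**Proof:** Since $C^{-1}E_n(\theta^{-1}D)\le P_n\le CE_n(\theta D)$, the second claim follows from the first and Lemma 1. Write $E_n=E_n(D)$ and $\sigma=\sigma(D)$.

*Lower bound.* Fix $\delta>0$. Choose $x\in\Omega$ and a polygonal path $\Gamma$ from $0$ to a period $2\pi i\nu\ne0$ on which $\Phi-x\cdot\operatorname{Re}t<\sigma+\delta$. Choose $x_n\in\Omega$ with $x_n-x=O(1/n)$ and $nx_n\cdot\nu\in\frac12+\mathbb Z$. By the Hahn–Banach theorem there are coefficients $c_k$ such that the functional

$$Lf=f(x_n)-\sum_{k\in n\Omega\cap\Lambda}c_kf(k/n)$$

has norm at most $E_n$ on $H^\infty(D)$. Put $g(t)=\sum c_ke^{k\cdot t}$. Applying $L$ to $1$ and to $n(z_j-x_{n,j})e^{nz\cdot t}$ gives

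$$|1-g(0)|\le E_n,\qquad|\partial_jg-nx_{n,j}g|\le CnE_ne^{nH_D}.$$

The function $\partial_jg-nx_{n,j}g$ is periodic and has frequencies in $n\Omega$. Unless it vanishes identically, it follows that

$$\frac1n\log\frac{|\partial_jg-nx_{n,j}g|}{CnE_n}\in\mathcal P(D). \tag{3}$$

We may therefore replace $H_D$ by $\Phi$ in the last estimate. So the gradient of $G(t)=e^{-nx_n\cdot t}g(t)$ is at most $CnE_ne^{n(\sigma+\delta)}$ along $\Gamma$. Since $G(2\pi i\nu)=-G(0)$, we get

$$2(1-E_n)\le CnE_ne^{n(\sigma+\delta)}.$$

Hence $\liminf n^{-1}\log E_n\ge-\sigma$.

*Upper bound.* We may assume $\sigma>0$. Fix $0<s<\sigma$ and $0<\theta<1$, and put $m=\theta n$. Let $x\in\Omega$. The constants below do not depend on $x$.

Put $u=\Phi-x\cdot\operatorname{Re}t$ and let $U$ be the component of $\{u<\sigma\}$ containing $0$. By (2), its translates by the periods $p$ are disjoint. Take a smooth function $\eta:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,s]$ and $0$ on $[(s+\sigma)/2,\infty)$. Define

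$$v(t)=\eta(u(t))\,e^{mx\cdot(t-p)}\quad\text{on }U+p,$$

and $v=0$ elsewhere. This function is periodic and locally Lipschitz. Its derivative $\bar\partial v$ is supported where $u\ge s$, so $|\bar\partial v|\le Ce^{m(\Phi-s)}$.

Apply Hörmander's estimate with $\varphi=2m\Phi$ and $\psi=(1+|\operatorname{Re}t|^2)^{1/2}$, for which $b=\psi^{-3}/4$. We obtain a periodic $v_0$ with

$$\bar\partial v_0=\bar\partial v,\qquad\int|v_0|^2e^{-2m\Phi-\psi}\le Ce^{-2ms}.$$

On a ball $B$ of radius $r$ about $t$, the Bochner–Martinelli formula gives

$$|v_0(t)|\le C\big(r^{-d}\|v_0\|_{L_2(B)}+r\|\bar\partial v_0\|_{L_\infty(B)}\big).$$

Taking $r=1/m$ and using that $\Phi$ is Lipschitz, we find

$$|v_0(t)|\le Cm^de^{m(\Phi(t)-s)+|\operatorname{Re}t|}. \tag{4}$$

The function $g=v-v_0$ is entire and periodic, and it is bounded by a multiple of $e^{mH_\Omega(t)+|\operatorname{Re}t|}$. Its Fourier series $\sum c_ke^{k\cdot t}$ therefore contains only those $k\in\Lambda$ within distance $1$ of $m\Omega$. For large $n$ they lie in $n\Omega$.

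The set $\{H_D-x\cdot\operatorname{Re}t<s\}$ is convex and contains $0$, and $u<s$ on it. So it lies in $U$, and $v=e^{mx\cdot t}$ there. Outside this set, both $|v|$ and $|e^{mx\cdot t}|$ are at most $e^{m(H_D-s)}$. With (4) this yields

$$|e^{mx\cdot t}-g(t)|\le Cm^de^{-ms}e^{mH_D(t)+|t|}\qquad(t\in\mathbb C^d).$$

For $Lf=f(\theta x)-\sum c_kf(k/n)$ and $\zeta=nt$ this reads

$$|L(e^{\zeta\cdot z})|\le Cn^de^{-\theta ns}e^{\theta H_D(\zeta)+|\zeta|/n}.$$

For large $n$ the last exponent is at most $\frac{1+\theta}2H_D(\zeta)$. By the Ehrenpreis–Martineau theorem, every $f$ admissible in $E_n$ satisfies $|f|\le Cn^de^{-\theta ns}$ on $\theta\Omega$.

Finally, for $x\in\Omega$ the function $\zeta\mapsto f(\zeta x)$ is bounded by $1$ on a fixed neighbourhood of $[0,1]$. The harmonic measure of $[0,\theta]$ in that neighbourhood, seen from $1$, tends to $1$ as $\theta\to1$. Apply the two-constants theorem and let $\theta\to1$ and $s\to\sigma$. This gives $\limsup n^{-1}\log E_n\le-\sigma$. □

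The same argument gives the exact constant in the estimate of Madych and Nelson for inverse multiquadrics on grids.

**Corollary 1** *Let $K(x,y)=(c^2+|x-y|^2)^{-\beta}$ with $c,\beta>0$, and let $D_a=\{|\operatorname{Re}z|<a,\ |\operatorname{Im}z|<c/2\}$. Then*

$$\lim_{n\to\infty}\frac1n\log P_n=-\lim_{a\to\infty}\sigma(D_a).$$

**Proof:** The Fourier transform of the kernel is integrable, is bounded away from zero on bounded sets, and equals $e^{-(c+o(1))|\xi|}$ at infinity [3]. Hence $\mathcal N_K$ embeds in each $H^\infty(\theta D_a)$, which gives the upper bound.

For the lower bound take $L$ as in Theorem 1, now with norm at most $P_n$ on $\mathcal N_K$. Multiply the test functions by $e^{-(z-x_n)\cdot(z-x_n)}$, absorb this factor into the $c_k$, and use only $t=iy$. For every $b>c/2$ the test functions have native norm at most $Cne^{bn|y|}$.

Given $\delta>0$, choose $b$ close to $c/2$. By periodicity, the function $\varphi$ in (3), formed with $P_n$, satisfies $\varphi(iy)\le\omega(y)+\delta$, where $\omega(y)=\frac c2\operatorname{dist}(y,2\pi\Lambda^*)$. Since $\omega$ is bounded and Lipschitz, the half-planes used in Lemma 1 give

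$$\varphi(\xi+iy)\le H_\Omega(\xi)+\delta+\frac1\pi\int_{\mathbb R}\frac{\omega(y+r\xi)}{1+r^2}\,dr\le a|\xi|+\frac c2|y|+2\delta$$

for some $a=a(\delta)$. Thus $\varphi-2\delta\in\mathcal P(D_a)$. With $x$ and $\Gamma$ chosen for $D_a$, the path argument gives $\liminf n^{-1}\log P_n\ge-\sigma(D_a)-3\delta$. □

## 4 Explicit Rates on the Ball

We begin with a local form of the lattice sampling theorem of Petersen and Middleton [15].

**Lemma 2** *Let $\|\cdot\|$ be a norm on $\mathbb R^d$ whose dual norm satisfies $\|\nu\|_*\ge1$ on $\Lambda^*\setminus\{0\}$. Let $0<\delta<1$, $T\ge1$ and $x_0\in\mathbb R^d$. Suppose that, in the complex ball $|z-x_0|<T$, the function $F$ is holomorphic, vanishes on $\Lambda$ and satisfies $|F(x+iy)|\le e^{(\pi-\delta)\|y\|}$. Then*

$$|F(x_0)|\le CT^{d+1}e^{-\delta^2T/C},$$

*where $C$ depends only on $d$ and the norm.*

**Proof:** Put $\tau=\pi-\delta$ and $J=\lfloor c_1\delta T\rfloor$ with a small constant $c_1>0$. We may assume $J>2d$, since otherwise the claim is trivial.

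Convolve the indicator of the real ball of radius $T/4$ about $x_0$ with $J$ mollifiers of radius $T/(4J)$. The result $\chi$ is supported in $|x-x_0|\le T/2$ and has $\chi(x_0)=1$. For $\|\theta\|=1$ and $j\le J$ it satisfies

$$|\partial_\theta^j\chi|\le(CJ/T)^j\le(\delta/2)^j.$$

Cauchy's estimate on circles of radius $j/\tau$ gives $|\partial_\theta^jF|\le3J\tau^j$ on the support of $\chi$. Hence $F_1=\chi F$ satisfies $|\partial_\theta^JF_1|\le3J(\pi-\delta/2)^J$. Choosing $\theta$ with $\theta\cdot\xi=\|\xi\|_*$, we obtain

$$|\widehat{F_1}(\xi)|\le CT^{d+1}\left(\frac{\pi-\delta/2}{\|\xi\|_*}\right)^J.$$

Since $F_1$ vanishes on $\Lambda$, Poisson summation gives $\sum_{\nu\in\Lambda^*}\widehat{F_1}(\xi+2\pi\nu)=0$. The translates of $\{\|\xi\|_*<\pi\}$ by $2\pi\Lambda^*$ are disjoint. Therefore

$$\int_{\|\xi\|_*<\pi}|\widehat{F_1}|\le\int_{\|\xi\|_*\ge\pi}|\widehat{F_1}|\le CT^{d+1}\Big(1-\frac{\delta}{2\pi}\Big)^J.$$

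Fourier inversion finishes the proof. □

For the rest of this section $\Omega$ is the Euclidean unit ball, and

$$\ell=\min_{\nu\in\Lambda^*\setminus\{0\}}|\nu|,\qquad R=\ell n.$$

For $a>1$ and $b>0$ let

$$D_{a,b}=\{x+iy\in\mathbb C^d:|x|^2/a^2+|y|^2/b^2<1\}.$$

Let $\mathcal E\subset\mathbb C$ be the corresponding ellipse for $d=1$, with positive Green function $g$, and put

$$V_{a,b}=\min_{-1\le s\le1}\int_{-1}^1g(s,t)\,dt.$$

The next proof uses a radial multiplier made from a cosine with its central zeros removed. Glazyrin, Karasev and Polyanskii [16] used such a multiplier in their polynomial plank theorem.

**Theorem 2** *For every lattice in every dimension,*

$$\log E_n(D_{a,b})=-RV_{a,b}+O\big(R^{3/4}\log(aR)\big).$$

*This holds uniformly for $a\ge a_0>1$ when $a/b$ is fixed. In particular, $\sigma(D_{a,b})=\ell V_{a,b}$.*

**Proof:** Rescale so that $\ell=1$, the nodes are the lattice points with $|x|\le R$, and the domain is $RD_{a,b}$.

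Near $[-1,1]$, the difference $g(s,t)-\log(a/|s-t|)$ is uniformly bounded together with its gradient. So sums of $g$ over equispaced points may be compared with integrals, with an error $O(\log(aR))$ away from the points. A Blaschke product of $R\mathcal E$ will mean a finite Blaschke product transported to this ellipse by a Riemann map.

*Lower bound.* Take $\nu\in\Lambda^*$ with $|\nu|=1$, and the Blaschke product $B_0$ whose zeros are the integers in $[-R,R]$. The function $B_0(\nu\cdot z)$ is admissible. Its values at the points $(j+\frac12)\nu$ give the lower bound.

*Upper bound.* Let $f$ be admissible. Put $\tau=\pi-R^{-1/4}$ and $T=R^{3/4}$, and let $r$ be the largest multiple of $\pi/\tau$ below $R-2T$. Let $B$ be the Blaschke product whose zeros are those of $\cos\tau\zeta$ in $(-r,r)$. Then

$$G(\zeta)=\frac{\cos\tau\zeta}{B(\zeta)}$$

is even and holomorphic in $R\mathcal E$.

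If $z=x+iy$ and $\zeta^2=z\cdot z$, then $|\operatorname{Re}\zeta|\le|x|$ and $|\operatorname{Im}\zeta|\le|y|$. So

$$F(z)=f(z)\,G(\sqrt{z\cdot z})$$

is bounded and holomorphic in $RD_{a,b}$. Define

$$Y(w)=\frac{b^2}{a^2+b^2}\,(a^2R^2-\operatorname{Re}w).$$

On the boundary of $RD_{a,b}$ we have $Y(z\cdot z)=|y|^2$. On the boundary of $R\mathcal E$ we have $Y(\zeta^2)=(\operatorname{Im}\zeta)^2$.

The function $Y(\zeta^2)$ is positive and harmonic in the ellipse, so its square root is superharmonic. The maximum principle gives $\log|G(\zeta)|\le\tau\sqrt{Y(\zeta^2)}$. Consequently $\limsup|F|e^{-\tau|y|}\le1$ at the boundary of $RD_{a,b}$.

Let $M$ be the larger of $1$ and the supremum of $|F|$ over the real points of the domain. The maximum principle on the slices $\{x+\zeta y:\operatorname{Im}\zeta>0\}$ gives

$$|F(x+iy)|\le Me^{\tau|y|}. \tag{5}$$

By Lemma 2, for large $R$,

$$|F(x)|\le M/2\qquad(x\in\mathbb R^d,\ |x|\le R-T). \tag{6}$$

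Now fix a real unit vector $\theta$. Extend $\log^+|f(\zeta\theta)/B(\zeta)|$ by zero outside the ellipse. It is subharmonic for $|\zeta|>r$ and vanishes for $|\zeta|\ge R\max(a,b)$. On $|\zeta|=r$ we have $|\cos\tau\zeta|\ge C^{-1}e^{\tau|\operatorname{Im}\zeta|}$, so by (5) the function is at most $\log(CM)$ there. The three-circles theorem gives

$$|F(x)|\le(CM)^{1-q}\quad\text{for real }x\text{ with }|x|\ge R-T,\qquad q=\frac{R^{-1/4}}{C\log(2a)}.$$

Together with (6) this implies $M\le(CM)^{1-q}$, that is, $\log M\le CR^{1/4}\log(2a)$.

Let $r'$ be the least multiple of $\pi/\tau$ above $R$. On the boundary of the rectangle $|\operatorname{Re}\zeta|\le r'$, $|\operatorname{Im}\zeta|\le1$ we have $|\cos\tau\zeta|\ge1$. Hence $|f(\zeta\theta)|\le CM|B(\zeta)|$ there.

The zeros of $B$ have density $1-O(R^{-1/4})$ and fill $[-R,R]$ up to end intervals of length $O(R^{3/4})$. On the boundary of the rectangle we therefore have

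$$\log|B|\le-RV_{a,b}+O(R^{3/4}\log(aR)).$$

The maximum principle in the rectangle completes the proof. □

**Corollary 2** *On the unit ball the following formulas hold for every lattice.*

1. *If $K=\sum a_j(x\cdot y)^j$ with $a_j>0$ and $a_j^{1/j}\to\rho^{-2}$, where $1<\rho<\infty$, then*
$$P_n^{1/(\ell n)}\to\frac{4\rho^2(\rho^2-1)^{\rho^2-1}}{(\rho^2+1)^{\rho^2+1}}.$$
2. *If $K=(c^2+|x-y|^2)^{-\beta}$, then*
$$\frac{\log P_n}{\ell n}\to\int_0^2\log\tanh\frac{\pi t}{2c}\,dt.$$
3. *If $K=\sum a_j(x\cdot y)^j$ with $a_j>0$ and $a_j^{1/j}\sim Aj^{-\gamma}$, where $A,\gamma>0$, then*
$$P_n^{1/(\ell n)}\sim\frac{4A}{e^2(2\ell n)^\gamma}.$$
*The Gaussian is the case $A=2ce$, $\gamma=1$.*

**Proof:** For the disc of radius $\rho$ we have $g(s,t)=\log\frac{\rho^2-st}{\rho|s-t|}$. Differentiation shows that $\int_{-1}^1g(s,t)\,dt$ decreases in $|s|$. Its value at $s=1$ is

$$V_{\rho,\rho}=(\rho^2+1)\log(\rho^2+1)-(\rho^2-1)\log(\rho^2-1)-2\log(2\rho).$$

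This proves part 1.

For part 2, Lemma 1 lets us replace $D_a$ by $D_{a,c/2}$ in Corollary 1. As $a\to\infty$, the Green functions increase to that of the strip, which is $\log\coth\frac{\pi|s-t|}{2c}$. By Dini's theorem the integrals converge uniformly in $s$. The limit is smallest at $s=\pm1$.

For part 3 take $\rho^2=(2eR)^\gamma/A$. If $\|f\|_{\mathcal N_K}\le1$, then on $D_{\rho,\rho}$

$$|f|^2\le\sum a_j\rho^{2j}=e^{2\gamma R+o(R)}.$$

Since $V_{\rho,\rho}=2\log(e\rho/2)+o(1)$, the uniform estimate of Theorem 2 gives the upper bound.

For the lower bound let $\theta$ be the unit vector along a shortest dual vector. The polynomial $p(x)=\prod_{|j|\le R}(\theta\cdot x-j/R)$ vanishes on $X_n$, and $\|p\|_{L_\infty(\Omega)}=(2/e)^{2R}e^{o(R)}$. The native norm of $(\theta\cdot x)^j$ is $a_j^{-1/2}$. For $j\le\deg p$ this is at most $e^{o(R)}Q^j$, where $Q^2=(2R)^\gamma/A$. Hence

$$\|p\|_{\mathcal N_K}\le e^{o(R)}(1+Q)^{\deg p}=e^{o(R)}Q^{2R},$$

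which gives the matching lower bound. □

## 5 Exact Rates for Entire Kernels

We return to a general convex body. For a finite set $Y$, let $s(Y)$ be the largest $m$ such that no nonzero element of $\Pi_m$ vanishes on $Y$. Let $r(Y)$ be the least $m$ such that $\Pi_m$ interpolates all data on $Y$.

The least space $\Pi_Y$ of de Boor and Ron [9] is spanned by the lowest homogeneous terms of the sums $\sum_{k\in Y}c_ke^{k\cdot t}$. The Taylor coefficients of such a sum are $\sum c_kk^\alpha/\alpha!$. Hence $s(Y)$ is the largest $m$ with $\Pi_m\subset\Pi_Y$, and $r(Y)$ is the largest degree occurring in $\Pi_Y$.

Multiplying exponential sums gives $\Pi_Y\Pi_{Y'}\subset\Pi_{Y+Y'}$. By convexity,

$$s_n=s(n\Omega\cap\Lambda)\quad\text{and}\quad r_n=r(n\Omega\cap\Lambda)$$

are therefore superadditive. They are also nondecreasing, and comparison with lattice boxes shows that they are of order $n$. So the limits

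$$\varepsilon=\lim\frac{s_n}n,\qquad\mu=\lim\frac{r_n}n$$

exist and are positive and finite.

These definitions involve only ranks. The next lemma uses integrality to turn them into estimates. Here $\|p\|$ is the Euclidean norm of the coefficients of $p$.

**Lemma 3** *For every $0<\delta<\varepsilon$ there is a constant $C$ such that the following holds for large $n$.*

1. *Every $p$ of degree at most $(\varepsilon-\delta)n$ satisfies $\|p\|\le e^{Cn}\max_{X_n}|p|$.*
2. *Any data on $X_n$ bounded by $1$ have an interpolant $p$ of degree at most $(\mu+\delta)n$ with $\|p\|\le e^{Cn}$.*

**Proof:** A linear change of variables alters all norms by factors $e^{O(n)}$, so we may take $\Lambda=\mathbb Z^d$. Let $X$ be a subset of $n^{-1}\mathbb Z^d$ in a fixed bounded set, and let $M=O(n)$. Suppose that the matrix

$$\mathbf A=(x^\alpha)_{x\in X,\,|\alpha|\le M}$$

has full rank $N$.

The polynomials $\prod_i\binom{nx_i}{\alpha_i}$ form a basis of $\Pi_M$, take integer values on $X$, and have coefficients $e^{O(n)}$. So $\mathbf{AT}$ is an integer matrix of rank $N$ for some $\mathbf T$ of norm $e^{O(n)}$. By the Cauchy–Binet formula, the product of the $N$ singular values of $\mathbf{AT}$ is at least $1$. The corresponding product for $\mathbf A$ is thus at least $e^{-CnN}$, while each factor is at most $e^{Cn}$. Since $N=O(n^d)$, we conclude that for each fixed $c>0$,

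$$\text{if }cn^d\text{ singular values of }\mathbf A\text{ are at most }\eta,\text{ then }\eta\ge e^{-Cn}. \tag{7}$$

We also use Gelfond's inequality $\|pq\|\ge e^{-Cn}\|p\|\,\|q\|$ for polynomials of degree $O(n)$ [17, Lemma 1.6.11].

For part 1 take $X=X_n$ and $M=s_n$. Suppose $\|p\|=1$ and $\max_{X_n}|p|=\eta$. The subspace $p\,\Pi_{\lfloor\delta n/2\rfloor}$ of $\Pi_M$ has dimension at least $cn^d$. By Gelfond's inequality, $\mathbf A$ has norm at most $\eta e^{Cn}$ on this subspace. Now apply (7).

For part 2 put $M=\lfloor(\mu+\delta)n\rfloor$ and $X=(1+\delta')\Omega\cap n^{-1}\mathbb Z^d$. If $\delta'>0$ is small, $\mathbf A$ has full row rank. Let $v$ be a unit vector supported on $X_n$, and put $\eta=|\mathbf A^Tv|$.

For every vector $b$ supported on $\delta'\Omega\cap n^{-1}\mathbb Z^d$, the convolution $v*b$ is supported on $X$. Bounded translations have norm $e^{O(n)}$ on $\Pi_M$, so $|\mathbf A^T(v*b)|\le\eta e^{Cn}|b|$. Gelfond's inequality, applied to the generating Laurent polynomials, gives $|v*b|\ge e^{-Cn}|b|$.

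These convolutions form a space of dimension at least $cn^d$. So (7) gives $\eta\ge e^{-Cn}$ for every such $v$, and part 2 follows by duality. □

**Theorem 3** *Let $K$ be a power series kernel with $\log\kappa_\alpha=-(\gamma+o(1))|\alpha|\log|\alpha|$ as $|\alpha|\to\infty$, where $\gamma>0$. The Gaussian is the case $\gamma=1$. Then the error and the smallest eigenvalue of $(K(x,y))_{x,y\in X_n}$ satisfy*

$$\lim\frac{\log P_n}{n\log n}=-\frac{\gamma\varepsilon}2,\qquad\lim\frac{\log\lambda_{\min}}{n\log n}=-\gamma\mu.$$

**Proof:** For $m$ of order $n$ and any fixed $C\ge1$,

$$\sum_{|\alpha|>m}\kappa_\alpha C^{|\alpha|}=n^{-\gamma m+o(n)},\qquad\min_{|\alpha|\le m}\kappa_\alpha=n^{-\gamma m+o(n)}. \tag{8}$$

Let $\|f\|_{\mathcal N_K}\le1$ and $f|_{X_n}=0$. Let $p$ be the Taylor polynomial of $f$ of degree $m=\lfloor(\varepsilon-\delta)n\rfloor$. By (8), $|f-p|\le n^{-\gamma m/2+o(n)}$ on $\Omega$. So $p$ satisfies this bound on $X_n$ and, by Lemma 3, on $\Omega$. This gives the upper bound for $P_n$.

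Conversely, some $p\in\Pi_{s_n+1}$ with $\|p\|=1$ vanishes on $X_n$. It satisfies $\|p\|_{L_\infty(\Omega)}\ge e^{-Cn}$ and $\|p\|_{\mathcal N_K}\le n^{\gamma s_n/2+o(n)}$. This gives the lower bound.

The quadratic form of the kernel matrix is

$$\sum_\alpha\kappa_\alpha\Big|\sum_{x\in X_n}v_xx^\alpha\Big|^2.$$

Some unit vector $v$ annihilates $\Pi_{r_n-1}$, and (8) then bounds $\lambda_{\min}$ from above. For every unit vector, Lemma 3 gives

$$\sum_{|\alpha|\le(\mu+\delta)n}\Big|\sum_xv_xx^\alpha\Big|^2\ge e^{-Cn},$$

and (8) bounds $\lambda_{\min}$ from below. Now let $\delta\to0$. □

**Remark 1** Counting dimensions gives

$$\varepsilon\le\big(d!\operatorname{vol}\Omega/\det\Lambda\big)^{1/d}\le\mu.$$

Theorem 3 identifies the mismatch between accuracy and stability on a grid as $P_n^2/\lambda_{\min}=n^{(\gamma(\mu-\varepsilon)+o(1))n}$. For fixed nodes in the flat limit, polynomial degrees are known to govern the eigenvalues [18]. Here the kernel is fixed and the grid is refined.

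## 6 Multivariate Polynomial Interpolation

In [2], polynomial approximants are obtained by truncating the kernel interpolant. If we truncate the kernel instead, we keep both the interpolation property and the optimal rate, at nearly the minimal degree $r_n$.

**Corollary 3** *Let $K$ be a power series kernel as in Theorem 3, let $\delta>0$, and put $M=\lfloor(\mu+\delta)n\rfloor$. For large $n$, the interpolant $I_nf\in\Pi_M$ on $X_n$ formed with the kernel $\sum_{|\alpha|\le M}\kappa_\alpha x^\alpha y^\alpha$ exists, and*

$$\|f-I_nf\|_{L_\infty(\Omega)}\le3P_n\|f\|_{\mathcal N_K}.$$

**Proof:** The interpolant exists because $M\ge r_n$. It has the least native norm among all interpolants in $\Pi_M$.

Let $\|f\|_{\mathcal N_K}=1$ and let $p$ be the Taylor polynomial of degree $M$. By Lemma 3, $f-p$ has an interpolant $q$ of degree at most $(\mu+\delta/2)n$ with $\|q\|\le n^{-\gamma M/2+o(n)}$. By (8), $\|q\|_{\mathcal N_K}\le1$ for large $n$.

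Hence $\|I_nf\|_{\mathcal N_K}\le\|p+q\|_{\mathcal N_K}\le2$. The function $f-I_nf$ vanishes on $X_n$ and has native norm at most $3$. □

We now determine $\varepsilon$ more explicitly. It is monotone and homogeneous in $\Omega$, and invariant under linear maps applied to both $\Omega$ and $\Lambda$. It is also invariant under translations of $\Omega$, since every translation of $n\Omega$ is within bounded distance of a lattice translation. So it is determined by its values on lattice polytopes.

For such a polytope, the Laurent polynomials with exponents in $n\Omega\cap\Lambda$, $n\in\mathbb N$, are the sections of the $n$-th power of an ample line bundle $\mathcal L$ on a toric variety. The number $s_n$ is the largest order of jets that they generate at the identity $e$ of the torus. This dictionary is well known [19,20]. Demailly's description of Seshadri constants by jets [21, Theorem 5.1.17] therefore gives

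$$\varepsilon=\inf_{Z}\frac{\mathcal L\cdot Z}{\operatorname{mult}_eZ}, \tag{9}$$

where $Z$ runs over the irreducible curves through $e$. Thus the convergence exponent of Gaussian interpolation is the Seshadri constant of $\mathcal L$ at $e$.

The lattice width of $\Omega$ is

$$W=\min_{\nu\in\Lambda^*\setminus\{0\}}\ \max_{x,y\in\Omega}\nu\cdot(x-y).$$

The nodes lie on $Wn+O(1)$ parallel hyperplanes, so $\varepsilon\le W$. Ambro and Ito [10] proved $\varepsilon\ge W/d$.

**Theorem 4** *If $\Omega$ is an ellipsoid, then $\varepsilon=W$. If $\Omega$ is centrally symmetric and $d\ge2$, then*

$$\varepsilon\ge\frac W{C\log d}$$

*with an absolute constant $C$.*

**Proof:** For the unit ball, Corollary 2 and Theorem 3 give $\varepsilon=2\ell=W$. This holds for every lattice, which proves the first claim.

For the second, let $\Omega$ be the unit ball of a norm $\|\cdot\|$ and scale so that $W=2$. Then $\|\nu\|_*\ge1$ on $\Lambda^*\setminus\{0\}$. By John's theorem we may assume $\|x\|\le|x|\le\sqrt d\,\|x\|$.

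The Moreau envelope

$$Q(x)=\min_{x'}\big(\|x'\|^2+|x-x'|^2\big)$$

is the square of a norm. It is continuously differentiable and satisfies

$$\tfrac12\|x\|^2\le Q(x)\le\|x\|^2,\qquad Q(x+y)\le Q(x)+\nabla Q(x)\cdot y+|y|^2.$$

From the last inequality and the triangle inequality for $\sqrt Q$,

$$Q(x+y)+Q(x-y)-2Q(x)\le\min\{2d\|y\|^2,\ 4\|x\|\|y\|+2\|y\|^2\}. \tag{10}$$

Let $p\ne0$ be a real polynomial of degree $m\le n$ vanishing on $n\Omega\cap\Lambda$. We show that $m\ge n/(C\log d)$ for large $n$.

Put $V=16mQ/n^2$, and let $M=\max|p|e^{-V}$ be attained at $x_0\in\mathbb R^d$. Chebyshev's inequality on the segment $[-x_0/2,x_0/2]$ gives $e^{V(x_0)}\le4^me^{V(x_0)/4}$. Hence $V(x_0)\le2m$ and $\|x_0\|\le n/2$.

For $\|x\|\le n$ and $\|\theta\|=1$ consider

$$q(s)=M^{-2}e^{-2V(x)}p(x+s\theta)\,p(x-s\theta).$$

For real $s$ with $|s|\le n$, (10) gives

$$\log|q(s)|\le16m\min\{2ds^2/n^2,\ 6|s|/n\}.$$

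For $|s|>n$, Chebyshev's inequality gives $\log|q(s)|\le96m+2m\log(2|s|/n)$. By Poisson's inequality, for $\tau>0$,

$$\log|q(i\tau)|\le\frac\tau\pi\int_{\mathbb R}\frac{\log^+|q(s)|}{s^2}\,ds\le2C_0\,\tau\,\frac mn\log d$$

with an absolute constant $C_0$. Since $p$ is real, this means

$$|p(x+iy)|\le M\exp\Big(V(x)+C_0\frac mn\|y\|\log d\Big).$$

Suppose $C_0(m/n)\log d\le\pi-\frac12$, and put

$$F(z)=p(z)\,e^{-\nabla V(x_0)\cdot(z-x_0)}/p(x_0).$$

On the ball $|z-x_0|<n^{1/3}$, this function vanishes on $\Lambda$ and is bounded by $2e^{(\pi-1/2)\|y\|}$ for large $n$. Lemma 2 then contradicts $F(x_0)=1$. □

In particular, an algebraic hypersurface through all lattice points of a large ellipsoid has asymptotically at least the degree of the best family of parallel hyperplanes.

In the plane, a Bézout argument gives more. We recall the bound $3/4$ from work of Laface and Ugaglia and the triangle from [20], and we claim no novelty for the following remark.

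**Remark 2** *For $d=2$ we have $\varepsilon\ge\frac34W$, with equality for $\Lambda=\mathbb Z^2$ and the triangle with vertices $(1,0)$, $(0,1)$, $(-1,-1)$. If $\Omega$ is centrally symmetric, then $\varepsilon=W$.*

**Proof:** Take $\Lambda=\mathbb Z^2$ and a lattice polygon $\Omega$. If the curve $Z$ in (9) has Newton polygon $N$, then $\mathcal L\cdot Z$ is twice the mixed area of $\Omega$ and $N$.

If $N$ is a segment, $Z$ is a subtorus and the quotient in (9) is at least $W$. Otherwise, restricting the equation of $Z$ to one-parameter subgroups gives $\operatorname{mult}_eZ\le W(N)$.

A planar convex body has area at least $\frac38W^2$, and at least $\frac12W^2$ if it is symmetric [22]. Minkowski's inequality for mixed areas therefore gives $\mathcal L\cdot Z\ge\frac34W(\Omega)W(N)$. If $\Omega$ is symmetric, we may replace $N$ by $(N-N)/2$, and the factor becomes $1$.

The triangle has $W=2$. The curve $x+y+(xy)^{-1}=3$ has $\mathcal L\cdot Z=3$ and multiplicity $2$ at $e$. □

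So on this triangle, Gaussian interpolation has only three quarters of the convergence exponent suggested by counting grid lines.

## 7 Application to the Choice of the Grid

Suppose that $N$ samples are to be taken on a lattice in the unit ball, whose volume we denote by $v_d$. Then $N\sim v_dn^d/\det\Lambda$. The sphere packing defined by $\Lambda^*$ has density $\Delta(\Lambda^*)=v_d(\ell/2)^d\det\Lambda$. Hence

$$\ell n\sim2v_d^{-2/d}\big(\Delta(\Lambda^*)\,N\big)^{1/d}.$$

Inserting this into Corollary 2 and Theorem 3 gives the following result.

**Corollary 4** *Let $K$ be one of the kernels of Corollary 2 or Theorem 3, and let $\Omega$ be the unit ball. For two lattices $\Lambda_1,\Lambda_2$ used with asymptotically equal numbers of nodes, the ratio of the logarithms of the errors tends to*

$$\big(\Delta(\Lambda_1^*)/\Delta(\Lambda_2^*)\big)^{1/d}.$$

*A lattice therefore gives the best convergence exponent if and only if its dual is a densest lattice packing.*

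By the known solutions of the lattice packing problem [23,24], the best grids include the following. The last column is the gain in the exponent over the Cartesian grid.

| $d$ | best grid | gain |
|---|---|---|
| 2 | hexagonal | $(4/3)^{1/4}$ |
| 3 | body-centred cubic | $2^{1/6}$ |
| 8 | $E_8$ | $\sqrt2$ |
| 24 | Leech lattice | $2$ |

Error bounds in terms of the fill distance suggest choosing the thinnest lattice covering instead. The two criteria differ. For example, $A_8^*$ is a thinner covering than $E_8$ [23], but it gives slower convergence.

## 8 Future Work

For entire kernels on a general convex body we have determined $\log P_n$ up to $o(n\log n)$. On the ball we also have the term of order $n$. That term remains to be found for other domains. We do not know whether $\varepsilon=W$ holds for all centrally symmetric bodies when $d\ge3$.

Corollary 3 needs a degree slightly above the minimal one. Whether the de Boor–Ron interpolant itself converges spectrally on every convex body, which is the grid case of another question in [2], remains open.
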